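\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sc]{titlesec}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bT}{\mathbb T}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tht}{\theta}

\title{\textsc{Eigenvalue superposition for multilevel Toeplitz matrices with coordinatewise simple-loop symbols, and applications to polyharmonic and distributed-order operators}}
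\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The individual eigenvalues of one-level Toeplitz matrices with simple-loop symbols have expansions in powers of $h=1/(n+1)$. We obtain the first two terms for $d$-level matrices of order $n^d$ with non-separable symbols, for every $d\ge2$. The symbol is real and even in each variable, and it satisfies a simple-loop condition along coordinate lines at the values in a given spectral window. It is smooth, except possibly for a singularity of order $\al>1$ at the origin, where its value must then lie outside the window. It may depend on $n$ if these conditions hold uniformly.

We prove that, inside the window, the ordered eigenvalues agree with a superposition of eigenvalues of one-level matrices, with mean error $O(h^2)$. Away from the ends of the spectrum every single error is $o(h)$, and it is $O(h^{3/2-\eps})$ for smooth symbols. For a fixed smooth symbol and a regular level surface of nonzero curvature, we deduce a two-term Weyl law with remainder $O(n^{d-2+2/(d+1)})$. A two-level example shows that the corners rule out a third term compatible with the symmetries of the square. Above any fixed positive level, the results cover the normalized finite difference matrices of polyharmonic operators with lower-order terms, and of distributed-order fractional Laplacians with orders in a compact subset of $(1,\infty)$.
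\medskip

\noindent\textbf{MSC Classes}: Primary 15B05, 15A18, 47B35. Secondary 35P20, 65F15.
\end{abstract}

\section{Introduction and Preliminaries}

This section has two parts. Subsection~\ref{ssec:pre} fixes the notation and recalls the one-level expansion. Subsection~\ref{ssec:lit} describes the multilevel problem and the earlier work. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} treats two families of examples and a matrix-less procedure, and Section~\ref{sec:end} lists what remains open.

\subsection{Preliminaries}\label{ssec:pre}

Let $\bT=\bR/2\pi\bZ$ and $[n]=\{1,\dots,n\}$. A real function $f$ on $\bT^d$ with Fourier coefficients $\hat f_k$ generates the Hermitian $d$-level Toeplitz matrix
\[
T_n(f)=\big[\hat f_{m-m'}\big]_{m,m'\in[n]^d}.
\]
We identify a vector $(u_m)$ with the polynomial $\sum u_m\e^{\ii m\cdot\si}$. Then $T_n(f)u=P(fu)$, where $P$ retains the frequencies in $[n]^d$. Throughout,
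\[
h=\frac1{n+1},\qquad \tht_j=\pi hj\quad(j\in[n]^d),\qquad x(\si)=2-2\cos\si,
\]
and $|\cdot|$ is the maximum norm on $\bZ^d$ and on $[-\pi,\pi]^d$.

The eigenvalues $\la_k(A)$ of a Hermitian matrix are numbered in nondecreasing order, and $N_A(\la)$ counts those that do not exceed $\la$. The same notation is used for the counting function of a finite family of numbers. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the Schatten quasi-norms. The latter satisfy H\"older's inequality, and $\|\cdot\|_p^p$ is subadditive for $0<p\le1$. The inequalities of Lidskii and Weyl \cite[Ch.~III]{Bh} give
\begin{gather}
\int_\bR|N_A-N_B|\,d\la=\sum_k|\la_k(A)-\la_k(B)|\le\|A-B\|_1,\label{eq:lid}\\
N_A(\la)\le N_B(\la+\eps)+\eps^{-p}\|A-B\|_p^p\qquad(\eps>0).\label{eq:weyl}
\end{gather}

Let $d=1$, and let $f$ be smooth and even, with $f'>0$ on $(0,\pi)$ and $f''\ne0$ at $0$ and $\pi$. For such a \emph{simple-loop} symbol it is known \cite{BGM10,DIK,BBGM} that
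\begin{equation}\label{eq:one}
\la_j(T_n(f))=f(\tht_j)-hf'(\tht_j)\eta(\tht_j)+O(h^2),
\end{equation}
where $\eta$ is the phase of a Wiener--Hopf factor. The expansion continues to all orders, and it is the basis of the matrix-less eigensolvers in \cite{EGS,EG}.

\subsection{The Problem and the Literature}\label{ssec:lit}

Bogoya and Serra-Capizzano \cite{BS} extended \eqref{eq:one} to the matrix-order dependent symbols $f+hg$ and $f+h^hg$. Their aim was the fast computation of the spectra of discretized differential and distributed-order fractional operators. One of their test symbols is $x^2+a_1h^2x+a_0h^4$.

A symbol of exactly this form arises when one variable of the two-level biharmonic symbol $(x(\si_1)+x(\si_2))^2$ is frozen at one of the first grid points. This suggests viewing a multilevel symbol as a family of matrix-order dependent one-level symbols. We ask whether the eigenvalues of the multilevel matrix are a superposition of the eigenvalues of that family. For Kronecker sums and products the question reduces to one level. In general the variables do not separate, and for $d=2$ the correction we seek is about $n$ times the mean distance between eigenvalues.

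In one level, \eqref{eq:one} has been extended to spectral windows \cite{Ra} and to fractional zeros \cite{Ra,Ws}; see \cite{Kw} for a continuous analogue. A degenerate minimum can destroy the higher terms \cite{BaBGM}. The multilevel results known to us are of two other kinds. The first-order distribution \cite{TZ} leads to approximations of the eigenvalues by samples of the symbol with error $o(1)$ \cite{BBM,BEGMSV}. Traces of smooth functions of the matrix have longer expansions; see Dietlein \cite{Di} and the references there. Neither kind determines the term of order $h$ in an individual eigenvalue, or the second term of the counting function.

Our approximate eigenvectors are tensor products of eigenvectors of one-level matrices, with each factor adapted to the frequencies of the others. This ansatz is the discrete form of Bolotin's method for rectangular plates \cite{Bo}, which is used in mechanics as a formal approximation. The usual residual bound gives only an error $O(h)$, which is as large as the term in question. Three further facts are needed.
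\begin{itemize}
\item The products are almost orthogonal. This comes from an exact identity for eigenvectors of two different one-level Toeplitz matrices.
\item Their residuals concentrate near the faces of codimension two of the cube $[n]^d$.
\item Only $O(n^{d-2})$ eigenvalues in the window are missed.
\end{itemize}
The last fact is what allows degenerate minima, fractional singularities, and loss of monotonicity outside the window.

\section{Main results}\label{sec:main}

From now on $d\ge2$. For $s\in\bT^d$ and $1\le i\le d$, the \emph{slice} $f_{i,s}$ is the one-level symbol obtained by freezing all variables but the $i$th:
\[
f_{i,s}(\si)=f(s_1,\dots,s_{i-1},\si,s_{i+1},\dots,s_d).
\]
As in the simple-loop method, we consider the quotient
\[
b_i(\si,s)=\frac{f_{i,s}(\si)-f(s)}{x(\si)-x(s_i)},
\]
extended by continuity to $\si=\pm s_i$.

\begin{definition}\label{def}
Let $\al>1$, let $I$ be a compact interval, and put $\Omega=f^{-1}(I)$. We write $f\in\SL_d^\al(I)$ if the following conditions hold.
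\begin{enumerate}
\item[(A)] $f=f^\circ+f^\bullet$, where both parts are real and even in each variable, and $f^\circ\in C^\infty(\bT^d)$. Either $f^\bullet=0$, or there are $K>0$ and $0<r<1$ such that
\[
|\hat f^\bullet_k|\le K(1+|k|)^{-d-\al},\qquad f^\bullet(\si)=0\ \text{ for }|\si|\ge r,\qquad |s|>3r\ \text{ for }s\in\Omega.
\]
\item[(B)] There is $\kappa>0$ such that $b_i(\si,s)\ge\kappa$ for all $i$, $\si\in\bT$ and $s\in\Omega$.
\end{enumerate}
\end{definition}

We call $f$ \emph{smooth} if $f^\bullet=0$. In that case $\al$ can be taken arbitrarily large. Condition (B) says that a coordinate line through $s\in\Omega$ meets the level $f(s)$ only at $\pm s_i$, with positive slope in the variable $x$. Monotonicity at other levels is not required.

For $s\in\Omega$, let $\ell_{i,k}(s)$ be the Fourier coefficients of $\log b_i(\cdot,s)$. Define
\begin{equation}\label{eq:eta}
\eta_i(s)=2\sum_{k\ge1}\ell_{i,k}(s)\sin ks_i
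=\frac{\sin s_i}{2\pi}\int_0^{2\pi}\frac{\log b_i(\si,s)-\log b_i(s_i,s)}{\cos\si-\cos s_i}\,d\si .
\end{equation}
The sign is the one for which \eqref{eq:one} holds. Put $\Psi_i=-\eta_i\,\partial_if$ on $\Omega$ and $\Psi_i=0$ elsewhere, and set
\begin{equation}\label{eq:nu}
\Psi=\Psi_1+\dots+\Psi_d,\qquad \nu_j=f(\tht_j)+h\Psi(\tht_j)\quad(j\in[n]^d).
\end{equation}
Let $\nu_{(1)}\le\dots\le\nu_{(n^d)}$ be these numbers in nondecreasing order.

\begin{theorem}\label{th:main}
Let $f\in\SL^\al_d(I)$, and let $J$ be a compact interval in the interior of $I$. The following statements hold for $n\ge n_0$.
\begin{enumerate}
\item[\rm(i)] The mean error in $J$ is $O(h^2)$, in the sense that
\[
\frac1{n^d}\sum_{k:\ \nu_{(k)}\in J}\big|\la_k(T_n(f))-\nu_{(k)}\big|\le Ch^2 .
\]
\item[\rm(ii)] Suppose that $J\subset[f(0)+\de,\,f(\pi,\dots,\pi)-\de]$ with $\de>0$, and let $\frac2{1+\al}<p<1$. Then
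\[
\big|\la_k(T_n(f))-\nu_{(k)}\big|\le Ch^{3/(2+p)}\qquad\text{whenever }\nu_{(k)}\in J.
\]
The exponent exceeds $1$. For smooth $f$ it can be any number below $3/2$.
\item[\rm(iii)] If $d=2$, $f$ is smooth, and $J$ contains the range of $f$, then the bound in {\rm(ii)} holds for all $k=1,\dots,n^2$ and every $p\in(0,1)$.
\item[\rm(iv)] If $f(\tht_j)\in J$, then $\nu_j$ is a superposition of one-level eigenvalues:
\[
\nu_j=\sum_{i=1}^d\la_{j_i}\big(T_n(f_{i,\tht_j})\big)-(d-1)f(\tht_j)+O(h^2).
\]
\end{enumerate}
The number $n_0$ and all constants depend only on $d,\al,I,J,\kappa,K,r,\de,p$ and on bounds for $f^\circ$ and its derivatives. In particular, $f$ may depend on $n$ as long as these data do not.
\end{theorem}

For $d=2$, the error in (i) has the size of the mean eigenvalue spacing. The next result is a second-order Szeg\H{o} theorem for a discontinuous test function.

\begin{theorem}\label{th:weyl}
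Let $f\in\SL_d^\al(I)$ be fixed, and let $\la$ be an interior point of $I$ with $\la\notin f(\{0,\pi\}^d)$. Suppose that the hypersurface $\Sigma=\{f=\la\}\subset\bT^d$ has nowhere vanishing Gaussian curvature. Then
\[
N_{T_n(f)}(\la)=A_0(n+1)^d+A_1(n+1)^{d-1}+o(n^{d-1}),
\]
where
\begin{align*}
A_0&=\pi^{-d}\operatorname{vol}_d\{s\in[0,\pi]^d:f(s)\le\la\},\\
A_1&=-\frac1{\pi^d}\int_{\Sigma\cap[0,\pi]^d}\frac{\Psi}{\|\nabla f\|}\,dS-\frac1{2\pi^{d-1}}\operatorname{vol}_{d-1}\{s\in\partial[0,\pi]^d:f(s)\le\la\}.
\end{align*}
If $f$ is smooth, the remainder is $O(n^{d-2+2/(d+1)})$.
\end{theorem}

Unlike \eqref{eq:one}, the expansion \eqref{eq:nu} has no continuation of the expected form. Let $d=2$, and let $\cE$ be the space of vectors fixed by both reflections $m_i\mapsto n+1-m_i$. It is invariant under $T_n(f)$. As in one level, it corresponds to the labels $j$ whose components are odd; see Lemma~\ref{lm:one}.

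\begin{theorem}\label{th:corner}
Let $f=x(\si_1)+x(\si_2)+\eps\,x(\si_1)^2x(\si_2)^2$, where $\eps>0$ is fixed and sufficiently small, and let the interior of $I$ contain the range of $f$. Let $\Xi$ be any bounded real function with $\Xi(s_1,s_2)=\Xi(s_2,s_1)$. Arrange the numbers $\tilde\nu_j=\nu_j+h^2\,\Xi(\tht_j)$, with $j_1$ and $j_2$ odd, in nondecreasing order. Then, for all large $n$,
\[
\frac\eps2\le\sum_k\big|\la_k(T_n(f)|_\cE)-\tilde\nu_{(k)}\big|\le C .
\]
Thus no symmetric third term reduces the mean error on $\cE$ to $o(h^2)$.
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

We first construct the product vectors. We then estimate their inner products and residuals, and finally we count the eigenvalues that they miss.

The letters $C,c$ denote positive constants with the dependence stated in Theorem~\ref{th:main}, and $n$ is always large. We write $T=T_n(f)$. Fix intervals $J\subset J_1\subset J_2\subset J_3\subset I$, each compact and in the interior of the next, and let
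\[
\cJ=\{j\in[n]^d:f(\tht_j)\in J_3\},\qquad \rho(m)=\operatorname{dist}\big(m,(n+1)\bZ\big)\quad(m\in\bZ).
\]
Given $p\in(\frac2{1+\al},1]$, choose $\be\in(1,\al)$ with $p>\frac2{1+\be}$, and then $\varsigma\in(\be+\frac12,\al+\frac12)$. The Sobolev space $H^\varsigma(\bT)$ embeds in the weighted Wiener algebra $W^\be$, whose norm is $\sum(1+|k|)^\be|\hat g_k|$, and $W^\be\subset C^1$.

Expanding in Chebyshev polynomials, we see that $f^\circ=F(x(\si_1),\dots,x(\si_d))$ with $F\in C^\infty([0,4]^d)$. Since $\al>1$, we have $\sum|k||\hat f^\bullet_k|\le C$. In particular, $f$ is Lipschitz.

\subsection{The one-level slices}

\begin{lemma}\label{lm:reg}
For $s\in\Omega$, the functions $b_i(\cdot,s)$ are bounded in $H^\varsigma$, and they are Lipschitz in $s$ as elements of $W^0$. The functions $\eta_i$ and $\Psi_i$ are bounded and Lipschitz on $\Omega$.
\end{lemma}

\begin{proof}
The contribution of $f^\circ$ to $b_i$ is a divided difference of $F$, so it is smooth in $(\si,s)$. For $s\in\Omega$ we have $f^\bullet(s)=0$, and $f^\bullet_{i,s}$ vanishes identically unless $|s_i|>3r$. The contribution of $f^\bullet$ is therefore $f^\bullet_{i,s}(\si)\,\omega(\si,s_i)$, where $\omega$ is a fixed smooth function equal to $1/(x(\si)-x(t))$ for $|\si|\le r$ and $|t|\ge3r$. The Fourier coefficients of $f^\bullet_{i,s}$ are $O((1+|k|)^{-1-\al})$, which gives the $H^\varsigma$ bound. The bound on $\sum|k||\hat f^\bullet_k|$ gives the Lipschitz dependence.

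Composition with a smooth function preserves bounded subsets of $H^\varsigma$. Hence $\log b_i(\cdot,s)$ is bounded in $W^1$. The identity
\[
\log b-\log\tilde b=(b-\tilde b)\int_0^1\big(ub+(1-u)\tilde b\big)^{-1}du
\]
shows that it is Lipschitz in $s$ as an element of $W^0$. Now use the series in \eqref{eq:eta}, and note that $f=f^\circ$ near $\Omega$.
\end{proof}

The next lemma is a form of the simple-loop method \cite{BBGM,Ra}. We prove it because we need uniformity in $b$, the exact index, and the bound \eqref{eq:w}.

\begin{lemma}\label{lm:one}
Let $b\ge\kappa$ be even and range over a bounded subset of $H^\varsigma(\bT)$, and let $\ell_k$ be the Fourier coefficients of $\log b$. There is a strictly increasing function $\Theta_b$ on $\bR$, continuous in $(b,\si)$ for the uniform norm of $b$, such that $\Theta_b(0)=0$, $\Theta_b(\pi)=(n+1)\pi$, and
\begin{equation}\label{eq:Theta}
\Theta_b(\si)=(n+1)\si+2\sum_{k\ge1}\ell_k\sin k\si+O(h).
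\end{equation}
For $t\in[0,\pi]$ and $j\in[n]$, it has the following properties.
\begin{enumerate}
\item[\rm(a)] The $j$th eigenvalue of $T_n\big(b\,(x-x(t))\big)$ has the sign of $\pi j-\Theta_b(t)$.
\item[\rm(b)] If $\Theta_b(t)=\pi j$, the kernel of this matrix contains a real unit vector $v$ with $v_{n+1-m}=(-1)^{j+1}v_m$. The polynomial $w=(x-x(t))v$ satisfies
\begin{equation}\label{eq:w}
\sum_{m=0}^{n+1}(1+\rho(m))^\be|w_m|\le C\sqrt h\,\sin t .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=\e^{\ii\si}$, $b_+(z)=\exp(\frac12\ell_0+\sum_{k\ge1}\ell_kz^k)$ and $\Pi_\infty=1/(b_+(0)b_+)$. The function $\Pi_\infty$ is bounded in $H^\varsigma$ and is bounded away from zero in the closed unit disc. Let $\Pi$ be its orthogonal projection in $L^2(b\,d\si)$ onto the polynomials in $z$ of degree at most $n+1$. Since $b=|b_+|^2$,
\begin{equation}\label{eq:orth}
\widehat{(b\Pi)}_m=\widehat{(b\Pi_\infty)}_m=\de_{m,0}\qquad(0\le m\le n+1).
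\end{equation}
Thus the coefficients of $\Pi$ form the first column of $T_{n+2}(b)^{-1}$. They are real and continuous in $b$.

Let $S$ be the Taylor section of $\Pi_\infty$ of degree $n+1$. Best approximation gives
\[
\|\Pi-S\|_{L^2}\le C\|S-\Pi_\infty\|_{L^2}\le Ch^\varsigma .
\]
As $\Pi-S$ has degree at most $n+1$, it follows that $\Pi$ is bounded in $H^\varsigma$ and that $\sup|\Pi-\Pi_\infty|\le Ch^{\varsigma-1/2}\le Ch$. In particular, $|\Pi|\ge c$ in the closed disc. Define
\[
\Theta_b(\si)=(n+1)\si-2\arg\Pi(\e^{\ii\si}),
\]
with the branch of the argument that is continuous in the disc and vanishes on $[-1,1]$. This gives \eqref{eq:Theta}, the values at $0$ and $\pi$, and $\Theta_b'=n+O(1)$.

Let $t=t_j\in(0,\pi)$ solve $\Theta_b(t)=\pi j$. Then $\sin t\ge ch$. The real polynomial
\[
\tilde w=\Pi(z)-(-1)^jz^{n+1}\Pi(1/z)=\Pi(z)\big(1-\e^{\ii(\Theta_b(\si)-\pi j)}\big)
\]
vanishes at $\si=\pm t$. Hence $\tilde v=\tilde w/(x-x(t))$ has its frequencies in $[n]$, and it has the stated symmetry. By \eqref{eq:orth} and the evenness of $b$, we have $P(b\tilde w)=0$. So $\tilde v$ lies in the kernel.

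We have found $n$ distinct eigenvalues $x(t_1)<\dots<x(t_n)$ of the definite pencil $T_n(bx)-\xi T_n(b)$. The pencil is therefore congruent to $\diag(x(t_j)-\xi)$, which proves (a).

For $|\si-t|\le h$ we have $|\tilde w(\si)|\ge cn|\si-t|$ and $|x(\si)-x(t)|\le C|\si-t|\sin t$. Consequently $\|\tilde v\|\ge c\sqrt n/\sin t$. Since $\Pi$ is bounded in $W^\be$, division by $\|\tilde v\|$ gives \eqref{eq:w}.
\end{proof}

\begin{lemma}\label{lm:fix}
\begin{enumerate}
\item[\rm(a)] For $j\in\cJ$ there is $s^j\in\Omega\cap(0,\pi)^d$ such that $\Theta_{b_i(\cdot,s^j)}(s^j_i)=\pi j_i$ for all $i$. With $\eta=(\eta_1,\dots,\eta_d)$,
\begin{equation}\label{eq:s}
s^j=\tht_j-h\eta(\tht_j)+O(h^2),\qquad \mu_j:=f(s^j)=\nu_j+O(h^2).
\end{equation}
\item[\rm(b)] For $j\in\cJ$, we have $\la_{j_i}(T_n(f_{i,\tht_j}))=f(\tht_j)+h\Psi_i(\tht_j)+O(h^2)$. For $j\notin\cJ$, this eigenvalue lies outside $J_2$, on the same side as $f(\tht_j)$.
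\end{enumerate}
\end{lemma}

\begin{proof}
For a suitable $C$, the cube $|s-\tht_j|\le Ch$ lies in $\Omega$ and is mapped into itself by
\[
s\mapsto\big(s_i+h[\pi j_i-\Theta_{b_i(\cdot,s)}(s_i)]\big)_{i=1}^d .
\]
Brouwer's theorem gives a fixed point. It lies in $(0,\pi)^d$ because each $\Theta_b$ is increasing. Formula \eqref{eq:Theta} and Lemma~\ref{lm:reg} give \eqref{eq:s}.

The same argument in the single variable $s_i$, followed by Lemma~\ref{lm:one}(a), gives the first claim in (b). Now suppose that $f(\tht_j)<\min J_3$; the other case is symmetric. Let $g=f_{i,\tht_j}$, and let $E$ be midway between $\min J_3$ and $\min J_2$. If $g\le E$ everywhere, there is nothing to prove. Otherwise $g(t)=E$ for some $t\in[0,\pi]$, and (B) gives $g-E=b\,(x-x(t))$ with $b\ge\kappa$. As $g$ is Lipschitz, $t\ge\pi hj_i+c$. Hence $\Theta_b(t)>\pi j_i$, and so $\la_{j_i}(T_n(g))<E$.
\end{proof}

\subsection{The product vectors}

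For $j\in\cJ$, Lemma~\ref{lm:one}(b) provides unit vectors $v_i^j$ with
\[
T_n(f_{i,s^j})v^j_i=\mu_jv^j_i\qquad(i=1,\dots,d).
\]
The eigenvalue is the same for all $i$. Let $U$ be the matrix with columns $u^j=v_1^j\otimes\dots\otimes v_d^j$, $j\in\cJ$, and put
\[
\Lambda=\diag(\mu_j),\qquad R=TU-U\Lambda .
\]

\begin{lemma}\label{lm:gram}
$\|U^*U-\Id\|_2^2\le Cn^{d-2}$.
\end{lemma}

\begin{proof}
Take $j\ne k$ in $\cJ$, and write $s=s^j$ and $t=s^k$. Fix $i$ with $s_i\ne t_i$, and abbreviate
\[
v=v^j_i,\quad\xi=x(s_i),\quad w=(x-\xi)v,\quad b=b_i(\cdot,s).
\]
Primes denote the same objects for $k$. Define $\Gamma$ and $\Gamma'$ by
\[
b=b(t_i)+(x-\xi')\Gamma,\qquad b'=b'(s_i)+(x-\xi)\Gamma'.
\]
With inner products in $L^2(\bT,d\si/2\pi)$, the two eigenvalue equations imply
\begin{align*}
0=\langle bw,v'\rangle&=b(t_i)\langle w,v'\rangle+\langle\Gamma w,w'\rangle,\\
0=\langle v,b'w'\rangle&=b'(s_i)\langle v,w'\rangle+\langle\Gamma'w,w'\rangle .
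\end{align*}
Since $\langle v,w'\rangle-\langle w,v'\rangle=(\xi-\xi')\langle v,v'\rangle$, we obtain the exact identity
\begin{equation}\label{eq:id}
(\xi-\xi')\langle v,v'\rangle=\Big\langle\Big(\frac\Gamma{b(t_i)}-\frac{\Gamma'}{b'(s_i)}\Big)w,\ w'\Big\rangle .
\end{equation}

Regard the slices $f_{i,s}$ and $f_{i,t}$ as functions of $x$. The numbers $b(t_i)$ and $b'(s_i)$ are their first divided differences at the \emph{same} nodes $\xi,\xi'$. The functions $\Gamma$ and $\Gamma'$ are their second divided differences at the same nodes $x,\xi,\xi'$. Put $\eps_i=\max_{l\ne i}|s_l-t_l|$. The contributions of $f^\circ$ to corresponding divided differences differ by $O(\eps_i)$.

The same is true of $f^\bullet$ if $\eps_i\le r$. Indeed, its two slices then vanish unless $s_i,t_i>3r$. In that case the first differences are zero, and the second differences are the slices divided by $(x-\xi)(x-\xi')$. So the multiplier in \eqref{eq:id} is $O(\eps_i)$ when $f^\bullet=0$ or $\eps_i\le r$.

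If $\eps_i>r$, we use only that $b$ and $b'$ are even and Lipschitz. For $\si\in[0,\pi]$ we have $|x(\si)-\xi'|\ge c|\si-t_i|\sin t_i$, so $|\Gamma|\le C/\sin t_i$. Likewise $|\Gamma'|\le C/\sin s_i$.

In all cases, \eqref{eq:w} bounds the right side of \eqref{eq:id} by $Ch\eps_i(\sin s_i+\sin t_i)$. Since $|\xi-\xi'|\ge c|s_i-t_i|(\sin s_i+\sin t_i)$, we conclude that
\begin{equation}\label{eq:overlap}
|\langle v^j_i,v^k_i\rangle|\le\frac{Ch\,\eps_i}{|s_i-t_i|}.
\end{equation}

Let $\de_i=|j_i-k_i|$, and number the levels so that $\de_1\ge\dots\ge\de_d$. By \eqref{eq:s} and Lemma~\ref{lm:reg},
\[
|s_i-t_i|=\pi h\de_i+O(h^2\de_1).
\]
It follows that
\[
|\langle v^j_1,v^k_1\rangle|\le Ch\,\frac{\de_2+h\de_1}{\de_1},\qquad
|\langle v^j_i,v^k_i\rangle|\le\frac{Ch\de_1}{\de_i+h\de_1}\quad(i\ge2).
\]
For $i\ge2$ we used \eqref{eq:overlap} when $\de_i$ exceeds a large multiple of $h\de_1$, and the trivial bound $1$ otherwise. Multiplying, and using $h\de_1\le1$, we get
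\[
|\langle u^j,u^k\rangle|\le Ch^2\prod_{i\ge3}(1+\de_i)^{-1}.
\]
For fixed $j$, the sum of the squares over $k\ne j$ is at most $Ch^4n^2$. Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:res}
$\|R\|_p^p\le Cn^{d-2}$.
\end{lemma}

\begin{proof}
Consider the column $j$. Write $s=s^j$, $v_i=v_i^j$ and $w_i=(x-x(s_i))v_i$. For this column, number the levels so that $s_1=|s|$.

Let $\mathsf F_i$ be the operation of setting $\si_i=s_i$, and let $\Delta_i=1-\mathsf F_i$. Expand $\prod_i(\mathsf F_i+\Delta_i)$, and group the terms according to the first two indices that carry a $\Delta$. This gives
\begin{equation}\label{eq:tele}
f-f(s)-\sum_i\big(f_{i,s}(\si_i)-f(s)\big)=\sum_{i<l}\Delta_i\Delta_l\prod_{a<l,\ a\ne i}\mathsf F_a\,f .
\end{equation}
Write the $(i,l)$ term as $(x(\si_i)-x(s_i))(x(\si_l)-x(s_l))\,q_{il}$. By the choice of $v_i$, we have $P[(f_{i,s}(\si_i)-f(s))u^j]=0$. Hence
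\begin{equation}\label{eq:res}
(T-\mu_j)u^j=\sum_{i<l}P\Big[q_{il}\,w_iw_l\prod_{a\ne i,l}v_a\Big].
\end{equation}

We claim that the Fourier coefficients of $q_{il}$ in $(\si_i,\si_l)$ satisfy
\begin{equation}\label{eq:q}
\sin s_i\sin s_l\,|\hat q_{il}(k)|\le C(1+|k|)^{-1-\al}\qquad(k\in\bZ^2),
\end{equation}
uniformly in the other variables. The contribution of $f^\circ$ is smooth. If $f^\bullet\ne0$, then $s_1>3r$ and $\mathsf F_1f^\bullet=0$, so $f^\bullet$ contributes only for $i=1$. Its divided difference in $\si_1$ is $f^\bullet\omega(\si_1,s_1)$, whose coefficients in $(\si_1,\si_l)$ are $O((1+|k|)^{-2-\al})$. For the divided difference in $\si_l$, use
\[
\sin t\ \frac{\cos k\si-\cos kt}{\cos\si-\cos t}=\sum_{|m|<k}\sin\big((k-|m|)t\big)\,\e^{\ii m\si}.
\]
Summation over $k>|m|$ costs one power of decay, and \eqref{eq:q} follows.

Let $\varrho$ be multiplication by $\varrho(m)=1+\rho(m_i)+\rho(m_l)$. A shift of $(m_i,m_l)$ by $k\in\bZ^2$ changes this weight by a factor of at most $1+2|k|$. Expand $w_iw_l$ into monomials, and apply the triangle inequality and Parseval's identity. After multiplication by $\varrho^\be$, the $(i,l)$ term of \eqref{eq:res} has norm at most
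\[
C\sum_{m_i,m_l}\varrho(m)^\be\,|(w_i)_{m_i}|\,|(w_l)_{m_l}|\ \Big(\sum_{k\in\bZ^2}(1+|k|)^{2\be}\sup|\hat q_{il}(k)|^2\Big)^{1/2}\le Ch .
\]
Here we used \eqref{eq:w}, \eqref{eq:q} and $\be<\al$.

Return to the original numbering of the levels. We have written $R$ as a sum of matrices $R_{il}$, one for each unordered pair of levels, with
\[
\|\varrho^\be R_{il}\|_2^2\le Cn^dh^2\le Cn^{d-2}.
\]
Define $q$ by $1/p=1/q+1/2$. Then $\be q>2$, so $\|\varrho^{-\be}\|_q^q\le Cn^{d-2}$. H\"older's inequality gives $\|R_{il}\|_p^p\le Cn^{d-2}$.
\end{proof}

The next lemma turns these estimates into an exact invariant subspace. The passage to a Lyapunov equation is the device of Bhatia, Davis and Kittaneh \cite{BDK}.

\begin{lemma}\label{lm:abs}
Let $T$ and $\Lambda$ be any Hermitian matrices, with the order of $\Lambda$ at most that of $T$. Let $R=TU-U\Lambda$, where $U$ has $m_0$ singular values outside $[\frac12,2]$. There are Hermitian matrices $X$ and $T'$ such that $T-X$ is unitarily equivalent to $\Lambda\oplus T'$ and, for every $0<p\le1$,
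\[
\|X\|_p^p\le C_p\big(\|R\|_p^p+m_0(\|T\|+\|\Lambda\|)^p\big).
\]
\end{lemma}

\begin{proof}
Write $U=V(U^*U)^{1/2}$ with an isometry $V$. Let $G$ be obtained from $(U^*U)^{1/2}$ by replacing the eigenvalues outside $[\frac12,2]$ by $1$. The matrix $R'=TVG-VG\Lambda$ has norm at most $2(\|T\|+\|\Lambda\|)$, and $R'-R$ has rank at most $2m_0$. Therefore $\|R'\|_p^p\le\|R\|_p^p+2m_0\|R'\|^p$.

Put $Q=\Id-VV^*$ and $Y=V^*TV-\Lambda$. Then
\[
QTV=QR'G^{-1},\qquad YG+GY=Z:=V^*R'+R'^*V .
\]
With $D=G-\frac54\Id$ we have $\|D\|\le\frac34$, and
\[
Y=\frac25\sum_{l\ge0}\Big(-\frac25\Big)^l\sum_{a=0}^l\binom la D^aZD^{l-a}.
\]
Hence $\|Y\|_p^p\le\sum_l(l+1)(3/5)^{lp}\|Z\|_p^p$. Take $X=VYV^*+QTVV^*+VV^*TQ$. Then $T-X=V\Lambda V^*+QTQ$, as required.
\end{proof}

\subsection{Completeness}

We must show that $T'$ has few eigenvalues in the window, and we must count those below it. Smooth test functions suffice for both tasks. The following trace formula is of the type studied in \cite{Di}. We prove it by comparison with the $\tau$ algebra of Bini and Capovani \cite{BC}.

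\begin{lemma}\label{lm:trace}
If $\phi\in C^\infty(\bR)$ is real and $\phi'$ is supported in $J_2$, then
\[
\tr\phi(T)=\sum_{j\in[n]^d}\phi(\nu_j)+O(n^{d-2}),
\]
with a constant that also depends on $\phi$.
\end{lemma}

\begin{proof}
Extend vectors on $[n]$ to odd sequences of period $2(n+1)$. For $k\ge0$, let $\tau_k$ be the average of the shifts by $k$ and $-k$ on such sequences. The discrete sine transform diagonalizes $\tau_k$, with eigenvalues $\cos(\pi hjk)$, $j\in[n]$. Put $D_k=T_n(\cos k\si)-\tau_k$.

The matrices $\tau_k$ and $D_k$ have bounded absolute row and column sums, and their $(m,m')$ entries vanish unless $|\rho(m)-\rho(m')|\le k$. An entry of $D_k$ comes from a shift that crosses a multiple of $n+1$. Therefore
\begin{equation}\label{eq:D}
(D_k)_{mm'}\ne0\ \Longrightarrow\ k\ge\rho(m)+\rho(m')\ \text{ and }\ k\equiv\pm m\pm m'\pmod{2n+2}.
\end{equation}

Write $f=\sum_ka_k\prod_i\cos k_i\si_i$, where $|a_k|\le C(1+|k|)^{-d-\al}$. Grouping the terms as in \eqref{eq:tele}, we find
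\[
T=\sum_ka_k\bigotimes_i(\tau_{k_i}+D_{k_i})=A+\sum_iB_i+\sum_{i<l}G_{il}.
\]
Here $A$ contains only $\tau$ factors, and $B_i$ has $D$ in level $i$ and $\tau$ elsewhere. The matrix $G_{il}$ has $D$ in levels $i$ and $l$, and factors of norm at most $1$ elsewhere.

\emph{The terms $G_{il}$.} Partition $G_{il}$ into blocks of order $n^{d-2}$, indexed by $(m_i,m_l)$ and $(m_i',m_l')$. Let $\zeta\le2n+2$ be the sum of the values of $\rho$ at these four indices. By \eqref{eq:D}, the block has norm at most
\[
C\sum_{a,a'\ge0}\big(\zeta+(a+a')(n+1)\big)^{-2-\al}\le C\zeta^{-2-\al}.
\]
Each block row thus has norm at most $C(\rho(m_i)+\rho(m_l))^{-1-\al}$ and rank at most $n^{d-2}$. Since $\al>1$, summing over the rows gives $\|G_{il}\|_1\le Cn^{d-2}$. By \eqref{eq:lid}, these terms can be dropped.

\emph{The interaction of two faces.} For $t\in[0,1]^d$, let $M=A+\sum t_iB_i$ and $\Phi(t)=\tr\phi(M)$. We claim that
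\begin{equation}\label{eq:mixed}
|\partial_i\partial_l\Phi|\le Cn^{d-2}\qquad(i\ne l).
\end{equation}
Fix $\ga$ with $\frac12<\ga<\min(1,\frac\al2)$, and let $S_i$ be multiplication by $\rho(m_i)^\ga$. The properties of $\tau_k$ and $D_k$ give
\[
\|S_iB_iS_i\|\le C\sum|a_k|k_i^{2\ga}\le C,\qquad \|[S_l,M]\|\le C\sum|a_k|k_l\le C .
\]
Also $\|S_i^{-1}S_l^{-1}\|_2^2\le Cn^{d-2}$. Duhamel's formula gives $\|S_l\e^{\ii uM}S_l^{-1}\|\le C(1+|u|)$ for real $u$. Hence
\[
\|S_i^{-1}\e^{\ii uM}S_l^{-1}\|_2\le C(1+|u|)\,n^{(d-2)/2}.
\]
Insert these weights in the identity
\[
\partial_i\partial_l\tr\e^{\ii yM}=-y\int_0^y\tr\big(\e^{\ii uM}B_i\,\e^{\ii(y-u)M}B_l\big)\,du .
\]
The right side is then at most $C(1+|y|)^4n^{d-2}$ in modulus. As $\|M\|\le C$, we may give $\phi$ compact support and integrate against its Fourier transform. This proves \eqref{eq:mixed}. Consequently
\[
\tr\phi(T)=\sum_i\tr\phi(A+B_i)-(d-1)\tr\phi(A)+O(n^{d-2}).
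\]

\emph{The remaining traces.} The eigenvalues of $A$ are the numbers $f(\tht_j)$. Sine transforms in the levels other than $i$ reduce $A+B_i$ to a direct sum of one-level matrices, so its eigenvalues are the numbers $\la_{j_i}(T_n(f_{i,\tht_j}))$. By Lemma~\ref{lm:fix}(b) and Taylor's formula, each $j\in[n]^d$ contributes $\phi(\nu_j)+O(h^2)$ to the right side.
\end{proof}

\begin{proposition}\label{pr}
We have $\int_{J_1}|N_T-N_\nu|\,d\la\le Cn^{d-2}$. Moreover, for $\la\in J_1$, $h^2\le\eps\le c$ and $\frac2{1+\al}<p\le1$,
\begin{equation}\label{eq:count}
N_\nu(\la-C\eps)-Cn^{d-2}\eps^{-p}\le N_T(\la)\le N_\nu(\la+C\eps)+Cn^{d-2}\eps^{-p}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:gram}, the matrix $U$ has $O(n^{d-2})$ singular values outside $[\frac12,2]$. Lemmas \ref{lm:res} and \ref{lm:abs} give
\[
N_{T-X}=N_\Lambda+N_{T'},\qquad\|X\|_p^p+\|X\|_1\le Cn^{d-2}.
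\]
Let $N_0$ be the number of $j$ with $f(\tht_j)<\min J_3$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on the left of $J_2$ and to $0$ on its right. By \eqref{eq:lid}, \eqref{eq:s} and Lemma~\ref{lm:trace},
\[
\tr\phi(T')=\tr\phi(T)-\sum_{j\in\cJ}\phi(\nu_j)+O(n^{d-2})=N_0+O(n^{d-2}).
\]
Choose one such $\phi$ that reaches $0$ before $J_1$, and another that equals $1$ until after $J_1$. Their traces enclose $N_{T'}(\la)$. Hence $N_{T'}(\la)=N_0+O(n^{d-2})$, uniformly on a neighbourhood of $J_1$.

On that neighbourhood, $N_\nu(\la)=N_0+\#\{j\in\cJ:\nu_j\le\la\}$. Since $\mu_j=\nu_j+O(h^2)$, the two claims follow from \eqref{eq:lid} and \eqref{eq:weyl}.
\end{proof}

\subsection{Proof of the theorems}

To pass from \eqref{eq:count} to single eigenvalues, we need many $\nu_j$ in each short interval. We adapt the argument of Bambah and Chowla \cite{BaCh} for gaps between sums of two squares.

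\begin{lemma}\label{lm:gap}
Let $E\in J_1$ and let $L$ be a positive integer. Assume one of the following.
\begin{enumerate}
\item[\rm(a)] $f(0)+\de/2\le E\le f(\pi,\dots,\pi)-\de/2$, and $L\le c_0n$ for a small constant $c_0$.
\item[\rm(b)] The hypotheses of Theorem~\ref{th:main}{\rm(iii)} hold, $\min f+2h^{3/2}\le E\le\max f-2h^{3/2}$, and $L\le n^{1/5}$.
\end{enumerate}
Then $\nu_j\in[E,E+Ch^{3/2}L^{1/2}]$ for at least $cLn^{d-2}$ indices $j$.
\end{lemma}

\begin{proof}
A unit change in $j_l$ changes $\nu_j$ by at most $Ch$. Within $\Omega$ the change is at most $Ch^2\rho(j_l)$, because $|\partial_lf^\circ|\le C|\sin s_l|$ and $\Psi$ is Lipschitz.

(a) We first find $\si'\in[0,\pi]^{d-2}$ and a small constant $\de_1>0$ such that
\[
f(0,0,\si')\le E-2\de_1,\qquad f(\pi,\pi,\si')\ge E+2\de_1 .
\]
Take $\de_1\le\min(\de/4,\kappa)$ with $E\pm2\de_1\in I$. If $\si'=0$ fails, choose $\si'$ with $f(\pi,\pi,\si')=E+2\de_1$. By (B), $f(0,\pi,\si')\le E+2\de_1-4\kappa\le E-2\de_1$. Condition (B) also prevents a slice from descending to a level in $I$ on $[0,\pi]$. Hence $f(0,0,\si')\le E-2\de_1$.

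As $f$ is Lipschitz, there are at least $cn^{d-2}$ choices of $(j_3,\dots,j_d)$ for which the array $\nu(j_1,j_2)=\nu_j$ satisfies $\nu(1,1)\le E-\de_1$ and $\nu(n,n)\ge E+\de_1$. It suffices to find $L$ suitable entries in each such array.

Suppose that $\nu(n,1)\ge E$, and let $j^*$ be the first index with $\nu(j^*,1)\ge E$. Then $j^*\ge cn>L$. Each of the $L$ indices $j_1$ preceding $j^*$ satisfies $E-CLh\le\nu(j_1,1)<E$. Now increase $j_2$. By (B), the value of $f$ grows by at least $\kappa(x(\pi hj_2)-x(\pi h))$. Thus $\nu(j_1,j_2)$ reaches $E$ for some $j_2\le C\sqrt{Ln}$, and for small $c_0$ all the points involved lie in $\Omega$. The step that reaches $E$ has length at most $Ch^2\sqrt{Ln}\le Ch^{3/2}L^{1/2}$. This gives one entry for each $j_1$.

If $\nu(n,1)<E$, use instead the $L$ indices $j_2$ following the last one with $\nu(n,j_2)<E$, and decrease $j_1$ from $n$.

(b) Here $f$ increases in each variable on $[0,\pi]^2$, so $\nu(1,1)=\min f+O(h^2)$ and $\nu(n,n)=\max f+O(h^2)$. The finer step bound holds everywhere. It gives $Ch^2(j^*)^2\ge h^{3/2}$, so $j^*\ge cn^{1/4}>L$, and likewise at the other end. The rest of the argument is unchanged.
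\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) The integral in Proposition~\ref{pr} is the sum over $k$ of the length of the part of $J_1$ between $\la_k(T)$ and $\nu_{(k)}$. Both numbers are bounded. So if $\nu_{(k)}\in J$, this length is at least $c|\la_k(T)-\nu_{(k)}|$.

(ii) Let $E=\nu_{(k)}$, $\eps=h^{3/(2+p)}$ and $L=\lceil C_1\eps^{-p}\rceil$. Then $L=o(n)$ and $h^{3/2}L^{1/2}=O(\eps)$. Apply Lemma~\ref{lm:gap}(a) on both sides of $E$. For some $C_2$ depending on $C_1$,
\[
N_\nu(E+C_2\eps)\ge k+cLn^{d-2},\qquad N_\nu(E-C_2\eps)<k-cLn^{d-2}.
\]
If $C_1$ is large, \eqref{eq:count} gives $N_T(E-C_3\eps)<k\le N_T(E+C_3\eps)$. Thus $|\la_k(T)-E|\le C_3\eps$.

(iii) We may assume that $p$ is so small that $L\le n^{1/5}$. Repeat the argument with Lemma~\ref{lm:gap}(b). The upper bound on $\la_k(T)$ follows unless $E$ is within $O(\eps)$ of $\max f$, and in that case it follows from $\la_k(T)\le\max f$. The lower bound is symmetric.

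(iv) This is Lemma~\ref{lm:fix}(b), summed over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weyl}]
On $\Sigma$ we have $\partial_if=2b_i(s_i,s)\sin s_i$. Hence $\la$ is a regular value of $f$ and of its restrictions to the subtori $s_i=0$ and $s_i=\pi$.

First let $f$ be smooth, so that $\Psi$ is smooth near $\Sigma$. For $\la'=\la+O(h)$, consider the set $\mathcal D=\{f+h\Psi\le\la'\}\subset\bT^d$. It is invariant under the coordinate reflections. Therefore $2^dN_\nu(\la')$ is the number of points of the lattice $\pi h\bZ^d$ in $\mathcal D$ that lie on none of the $2d$ subtori. The number of points on these subtori is
\[
2^{d-1}(\pi h)^{1-d}\operatorname{vol}_{d-1}\{s\in\partial[0,\pi]^d:f(s)\le\la\}+O(n^{d-2}).
\]

The total number is found by the classical argument of Hlawka \cite{Hl}. The boundary of $\mathcal D$ is a small smooth perturbation of $\Sigma$. By the divergence theorem and stationary phase \cite[Ch.~VIII]{St}, the indicator of $\mathcal D$ has Fourier coefficients $O(|k|^{-(d+1)/2})$, uniformly in $h$ and $\la'$. Enclose this indicator between the mollifications at scale $t=n^{-2d/(d+1)}$ of the indicators for the levels $\la'\pm Ct$. Poisson summation gives the count
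\[
(\pi h)^{-d}\operatorname{vol}\mathcal D+O\big(n^dt+t^{-(d-1)/2}\big)=(\pi h)^{-d}\operatorname{vol}\mathcal D+O\big(n^{d-2+2/(d+1)}\big).
\]
Furthermore,
\[
\operatorname{vol}\mathcal D=\operatorname{vol}\{f\le\la\}-h\int_\Sigma\frac\Psi{\|\nabla f\|}\,dS+O(h^2+|\la'-\la|).
\]
The result now follows from \eqref{eq:count} with $\eps=h^2$ and $p=1/(d+1)$.

In the general case, take $p<1$ and $\eps=h^{2/(1+p)}$. Then $\eps=o(h)$ and $n^{d-2}\eps^{-p}=o(n^{d-1})$. Near $\Sigma$, the function $f$ is smooth and $\Psi$ is continuous. Enclose $\Psi$ there between two smooth functions that are even in each variable and arbitrarily close to $\Psi$, and apply the count above to both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:corner}]
Write $\xi_i=x(s_i)$. Then
\[
b_1=1+\eps\xi_2^2(x+\xi_1)\ge1,\qquad q_{12}=\eps\,(x(\si_1)+\xi_1)(x(\si_2)+\xi_2),
\]
and $b_2$ is analogous. We may take $\cJ=[n]^2$, and all earlier constants are uniform for $0\le\eps\le1$. For $j_1\ne j_2$, choose $s^{(j_2,j_1)}$ to be $s^{(j_1,j_2)}$ with its components exchanged. Then $\mu_{(j_1,j_2)}=\mu_{(j_2,j_1)}$.

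By \eqref{eq:res}, the $j$th column of $R$ is $\eps\,y_1\otimes y_2$, where $y_i=P[(x+\xi_i)w_i]$. Let $Q$ be the projection of $\bR^n$ onto the first and last coordinates. The coefficients of $w_1$ at $0$ and $n+1$ are the negatives of the first and last entries of $v_1$. Hence $\|Qv_1\|\le C\sqrt h$. The equation $P(b_1w_1)=0$ says that $Pw_1=-\eps\xi_2^2y_1$, so
\[
y_1=Qv_1-\eps\xi_2^2\,(T_n(x)+\xi_1\Id)\,y_1 .
\]
Since $T_n(x)$ is tridiagonal, the Neumann series shows that, for small $\eps$, the $m$th entry of $y_1-Qv_1$ is $O(\eps\sqrt h\,2^{-\rho(m)})$. The same holds for $y_2$. Summing the norms of the rows, we obtain
\[
\|(T-\eps\,Q\otimes Q)U-U\Lambda\|_1\le C\eps^2 .
\]
The multiplier in \eqref{eq:id} now carries a factor $\eps$, so $\|U^*U-\Id\|_2\le C\eps$.

The columns of $U$ with $j_1,j_2$ odd lie in $\cE$, and their number is $\dim\cE$. Keep only these labels, and restrict all matrices to $\cE$. For $T_0=T-\eps\,Q\otimes Q$, Lemma~\ref{lm:abs} with $m_0=0$ and \eqref{eq:lid} give $\int|N_{T_0}-N_\mu|\,d\la\le C\eps^2$. On $\cE$, the matrix $Q\otimes Q$ is a projection of rank one. By interlacing, $N_{T_0}-N_T$ is the indicator of a set of measure $\eps$. Together with $\tilde\nu_j=\mu_j+O(h^2)$, this proves the upper bound.

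In both families $\mu$ and $\tilde\nu$, the values with $j_1\ne j_2$ occur in equal pairs. The at most $n$ diagonal values differ by $O(h^2)$ each. So $N_\mu-N_{\tilde\nu}$ is even outside a set of measure $O(h)$. It follows that $N_T-N_{\tilde\nu}$ is odd on a set of measure at least $\eps-C\eps^2-O(h)$. By \eqref{eq:lid}, this proves the lower bound.
\end{proof}

\section{Examples and an algorithm proposal}\label{sec:ex}

Let $y(\si)=x(\si_1)+\dots+x(\si_d)$ be the symbol of the discrete Laplacian, and let $I$ be any compact interval in $(0,\infty)$. We check the hypotheses for the $d$-dimensional versions of the two applications that motivated \cite{BS}.

\subsection{Polyharmonic operators with lower-order terms}

Centered finite differences for $\sum_{q=0}^la_q(-\Delta)^q$ on a cube, with zero exterior values, lead after scaling to the symbol
\[
f_n=y^l+a_{l-1}h^2y^{l-1}+\dots+a_0h^{2l}.
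\]
Here $l\ge1$, $a_l=1$, and the other coefficients are fixed real numbers of either sign. For large $n$ we have $y(s)\ge c$ on $\Omega$, and $b_i\ge y(s)^{l-1}-Ch^2$. So $f_n$ is a smooth member of $\SL_d^\al(I)$, uniformly in $n$. This holds even though its minimum may be degenerate and $f_n$ need not be monotone near the origin.

For the biharmonic symbol $f=y^2$, the formula is elementary. Define $\ga_i>0$ by $2\cosh\ga_i=2+2y(s)-x(s_i)$. Then $b_i=\e^{\ga_i}|1-\e^{-\ga_i+\ii\si}|^2$, and \eqref{eq:eta} gives
\[
\eta_i=-2\arctan\frac{\sin s_i}{\e^{\ga_i}-\cos s_i},\qquad
\Psi=8y(s)\sum_{i=1}^d\sin s_i\,\arctan\frac{\sin s_i}{\e^{\ga_i}-\cos s_i}.
\]
For $d=2$, the curvature of a regular level curve is a nonzero multiple of
\[
(\cos s_1+\cos s_2)(1-\cos s_1\cos s_2).
\]
Hence Theorem~\ref{th:weyl} holds with remainder $O(n^{2/3})$ for every $\la\in(0,64)\setminus\{16\}$.

\subsection{Distributed-order fractional Laplacians}

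Let $1<\al\le\al'<\infty$, and let $\mathfrak m_n$ be arbitrary probability measures on $[\al,\al']$. They absorb the distribution of orders, the quadrature weights, and the powers of $h$. Consider
\[
f_n=\int y^{a/2}\,d\mathfrak m_n(a).
\]
Near the origin, the derivatives of order $q\ge0$ are $O(|\si|^{\al-q})$, uniformly in $n$. Take $f^\bullet=\chi f_n$, where $\chi$ is a smooth cutoff that is even in each variable, equals $1$ near $0$, and has small support. A dyadic decomposition gives $|\hat f_k^\bullet|\le K(1+|k|)^{-d-\al}$, so (A) holds.

For (B), write $f_n=g_n(y)$. On $\Omega$ we have $y(s)\ge y_0>0$. Also $g_n'\ge0$ everywhere, and $g_n'\ge c$ on $[y_0/2,4d]$. Hence
\[
b_i(\si,s)\ge\int_0^{1/2}g_n'\big(y(s)+u(x(\si)-x(s_i))\big)\,du\ge c/2 .
\]
Thus parts (i), (ii) and (iv) of Theorem~\ref{th:main} hold with constants independent of the measures. In (ii), every exponent below $\frac{3(1+\al)}{2(2+\al)}$ is admissible.

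\subsection{A matrix-less procedure}

Changing every $\nu_j$ by $O(h^2)$ changes the ordered values by $O(h^2)$. It is therefore enough to know $\Psi$ to accuracy $O(h)$ on a neighbourhood of $f^{-1}(J)$. For smooth $f$, this suggests three steps.
\begin{enumerate}
\item Evaluate the integral \eqref{eq:eta} on a grid of mesh about $\sqrt h$, by the trapezoidal rule with $O(\sqrt n)$ nodes.
\item Interpolate $\Psi$ multilinearly to the points $\tht_j$.
\item Form the numbers \eqref{eq:nu}.
\end{enumerate}
Each of the first two steps has error $O(h)$. The total cost is $O(n^d)$ arithmetic operations and function evaluations, followed by one sort if the ordered list is needed. We have not carried out numerical experiments.

\section{Conclusions, Perspectives, and Open Problems}\label{sec:end}

For symbols in $\SL^\al_d(I)$, the term of order $h$ in the eigenvalues inside the window is the sum of $d$ one-level corrections. The faces of the cube contribute independently at this order, and their interaction costs $O(h^2)$ on average. Theorem~\ref{th:corner} shows that this interaction is present already for a polynomial symbol in two levels. The following questions are not settled here.
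\begin{itemize}
\item Can the exponent $3/2$ in Theorem~\ref{th:main}(ii) be improved? In our proof, for smooth symbols, it comes only from the gaps between the numbers $\nu_j$.
\item Can the window approach a degenerate or singular minimum as $n$ grows? This would connect the result with the continuous clamped plate and with the fractional Laplacian on a box.
\item Does the mean error remain $O(h^2)$ for fractional orders $0<\al\le1$?
\item Does Theorem~\ref{th:corner} remain true without the symmetry requirements on the third term and on the labels?
\item Is there a similar superposition for the matrix-valued symbols of higher-order finite elements?
\end{itemize}

\end{document}
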